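# The Optimal Cost of Timescale Separation for Nonexpansive Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Timescale separation allows a fixed-point iteration to run on top of a fast subsystem that never fully settles. Available results certify that a small enough gain works, but they do not say how much time the fast subsystem must cost. In this paper, we determine this cost over all causal updates of the slow state, assuming only that the reduced operator is nonexpansive. If the fast operator contracts with factor $c_F$, a deterministic scheme reaches residual $\varepsilon$ in $O(1/((1-c_F)\varepsilon))$ steps. Thus, a constant average separation suffices, with no metric subregularity and no logarithmic loss. If the fast error only decays like $t^{-1/q}$, the optimal time is $\varepsilon^{-\max\{1+q/2,\,q\}+o(1)}$, again attained deterministically. For $q\ge2$, the whole interconnection therefore converges essentially as quickly as its fast subsystem alone. Our lower bounds also hold for randomized schemes. We treat stochastic fast operators as well, and apply the results to feedback equilibrium seeking.

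## I. Introduction

Many methods in optimization and control couple two iterations in the form

$$
x_{t+1}=x_t+\delta\,\mathcal S(x_t,z_t),\qquad z_{t+1}=\mathcal F(x_t,z_t), \tag{1}
$$

where $x_t\in\mathbb R^n$ is the *slow* state, $z_t\in\mathbb R^{n_z}$ is the *fast* state, and $\delta>0$ is a gain. The fast subsystem may be a plant, a consensus protocol, or a warm-started inner solver. Once it has settled, $\mathcal S(x,z)$ equals a *reduced* operator $\mathcal R(x)$, whose zeros are sought. Singular perturbation theory gives conditions under which (1) inherits the behavior of the reduced system for small $\delta$ [2], [3]. A small gain slows the loop, which has motivated attempts to avoid it [4].

Carnevale, Bastianello, Schenato, Notarstefano, and Carli [1] recently made the admissible gain explicit in terms of operator constants. They require the fast operator to contract toward its fixed points with a factor $c_F$, and $\mathrm{Id}+\mathcal R$ to be contractive, or averaged and metrically subregular. Their bound on $\delta$ vanishes with the contraction margin of the reduced system.

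With direct access to $\mathcal R$, no such margin is needed. If $\mathrm{Id}+\mathcal R$ is nonexpansive, $\Theta(1/\varepsilon)$ evaluations are necessary and sufficient to reach $\|\mathcal R(x)\|\le\varepsilon$ [5], [6]. This leads to the question of the present paper: how many steps are needed when $\mathcal R$ can only be observed through the fast subsystem?

We allow every causal update of the slow state. We also allow the fast error to decay either linearly ($q=0$) or like $t^{-1/q}$ ($q>0$). The table gives the answer up to constants, with $\tau:=1/(1-c_F)$ and any $\eta>0$.

| Fast dynamics | From earlier results | Deterministic | Randomized | Lower bound |
|---|---|---|---|---|
| $q=0$ | $\tau\varepsilon^{-1}\log(1/\varepsilon)$ | $\tau\varepsilon^{-1}$ | $\tau\varepsilon^{-1}$ | $\tau\varepsilon^{-1}$ |
| $0<q<2$ | $\tau\varepsilon^{-1-q}$ | $\tau\varepsilon^{-1-q/2-\eta}$ | $\tau\varepsilon^{-1-q/2}$ | $\tau\varepsilon^{-1-q/2}$ |
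| $q\ge2$ | $\tau\varepsilon^{-1-q}$ | $\tau\varepsilon^{-q-\eta}$ | $\tau\varepsilon^{-q-\eta}$ | $\tau\varepsilon^{-q}$ |

There are four results. First, for the fast operators of [1], we show that the interconnection costs exactly a factor of order $\tau$, whatever the accuracy. The proof uses a new recursive construction, in which a few accurate readings validate a long run of inaccurate ones. Second, for sublinear fast operators, we show that the optimal time is polynomially smaller than the product of the slow and fast convergence times. Third, we remove the loss $\varepsilon^{-\eta}$ for $q<2$ by randomization, also for stochastic fast operators. Fourth, we prove the lower bounds.

The closest upper bounds come from inexact Halpern iterations [7], [8]. The strongest one known to us is due to Lee [9, Thm. 2]. From initial distance one, $K$ dual Halpern steps with evaluation errors $\xi_i$ give residual at most $8/(K+4)+4\sum_{i<K}\xi_i/(K-i+2)$. Waiting for the fast subsystem to settle before each evaluation yields the second column of the table. Interconnections with additive noise and a nonexpansive reduced operator, which form a different problem, are studied in [10], [11].

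The exponents $1+q/2$ and $q$, and the threshold $q=2$, appear in the work of Paing and Jacot [12] on convex minimization with costly gradients, see also [13]. Their method relies on randomization, and their lower bound is $\varepsilon^{-q}$. Here the operator need not be a gradient, the exponents are attained without randomness, and $1+q/2$ is shown to be optimal. Randomization was also used in [14] to remove an inner-loop logarithm from accelerated proximal methods. Further tools are credited where they are used.

Section II formulates the problem. Sections III and IV treat deterministic schemes, Section V the stochastic scenario, and Section VI the lower bound. Section VII gives an application, and Section VIII concludes. The main proofs are in the appendices.

*Notation.* We write $\|\cdot\|$ and $d(\cdot,\cdot)$ for the Euclidean norm and distance, and $(s)_+:=\max\{s,0\}$. A map $G$ is $\gamma$-cocoercive if $\langle G(x)-G(y),x-y\rangle\ge\gamma\|G(x)-G(y)\|^2$ for all $x,y$. Resolvents of continuous monotone maps on $\mathbb R^n$ are everywhere defined and firmly nonexpansive [15].

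## II. Standing Assumptions and Problem Formulation

Let $Z\subseteq\mathbb R^{n_z}$ be closed, with $\mathcal F:\mathbb R^n\times Z\to Z$ and $\mathcal S:\mathbb R^n\times Z\to\mathbb R^n$. Let $\|\cdot\|_F$ be an inner-product norm on $\mathbb R^{n_z}$ with distance $d_F$. Fix $L\ge1$, $c_F\in(0,1)$, and $q\ge0$.

**Assumption 1 (Fast fixed points).** For each $x$ there is a nonempty closed set $Z_{\rm FIX}(x)\subseteq Z$ of fixed points of $\mathcal F(x,\cdot)$. The *tracking error* $e(x,z):=d_F(z,Z_{\rm FIX}(x))$ satisfies $e(x',z)\le L\|x-x'\|$ whenever $z\in Z_{\rm FIX}(x)$. □

**Assumption 2 (Fast convergence of order $q$).** For all $(x,z)$, with $e=e(x,z)$,

$$
e(x,\mathcal F(x,z))\le\big(1-\min\{1,e\}^q/\tau\big)\,e. \qquad\square
$$

For $q=0$, this is the contraction assumption of [1]. For $q>0$, it covers averaged fast operators with a Hölder error bound $\|z-\mathcal F(x,z)\|_F\ge c\,e\min\{1,e\}^{q/2}$, of the kind studied in [16]. Indeed, $\alpha$-averagedness decreases $e^2$ by at least $\frac{1-\alpha}{\alpha}\|z-\mathcal F(x,z)\|_F^2$.

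**Assumption 3 (Reduced operator).** There is $\mathcal R:\mathbb R^n\to\mathbb R^n$ with $\mathcal S(x,z)=\mathcal R(x)$ for $z\in Z_{\rm FIX}(x)$. Moreover, $\|\mathcal S(x,z)-\mathcal S(x,z')\|\le L\|z-z'\|_F$. □

**Assumption 4 (Reduced system nonexpansive).** The map $\mathrm{Id}+\mathcal R$ is nonexpansive, and $X_{\rm fix}:=\{x\mid\mathcal R(x)=0\}$ is nonempty. □

We write $e_t:=e(x_t,z_t)$ and normalize the initial condition by

$$
d(x_0,X_{\rm fix})\le1,\qquad e_0\le1. \tag{2}
$$

A *scheme* replaces the slow update in (1) by an arbitrary, possibly randomized, causal rule:

$$
x_{t+1}=\pi_t\big(x_0,\mathcal S(x_0,z_0),\dots,\mathcal S(x_t,z_t)\big),\qquad z_{t+1}=\mathcal F(x_t,z_t). \tag{3}
$$

The scheme knows $L$, $c_F$, $q$, and a target $\varepsilon\in(0,1)$, but not the operators. It has *accuracy $\varepsilon$ at time $T$* if $\|\mathcal R(x_T)\|\le\varepsilon$ and $e_T\le\varepsilon$.

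**Remark 1 (No fixed gain serves this class).** Identify $\mathbb R^2$ with $\mathbb C$. Take $\mathcal F(x,z)=x$ and $\mathcal S(x,z)=\frac12(\exp(\mathrm i\varphi)-1)x+\mathrm i(z-x)$. All assumptions hold with $L=1$ and $q=0$. System (1) has an eigenvalue $1+\frac{\mathrm i\delta\varphi}{2(1+\mathrm i\delta)}+O(\varphi^2)$. For each $\delta>0$, it lies outside the unit disk when $\varphi>0$ is small. □

Our schemes either *move* the slow state or *hold* it constant.

**Lemma 1 (Moving and holding).** Under Assumptions 1–3,

$$
\|\mathcal S(x_t,z_t)-\mathcal R(x_t)\|\le Le_t,\qquad e_{t+1}\le e_t+L\|x_{t+1}-x_t\|.
$$

For $\Delta\in(0,1]$, holding for $\lceil\tau\ell\Delta^{-q}\rceil$ steps turns a tracking error $e$ into one of at most $\max\{2^{-\ell}e,\Delta\}$. If $q=0$, the bound is $2^{-\ell}e$. □

By Assumption 4, $A:=-\mathcal R/2$ is $1$-cocoercive. For $\lambda>0$, the map $A_{\lambda,a}(x):=A(x)+\lambda(x-a)$ is $\lambda$-strongly monotone and has a unique zero. The next lemma converts distances to such zeros into a residual bound. It is a form of recursive regularization [17], [18].

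**Lemma 2 (Regularization path).** Given $\lambda_0>0$ and $a_0$, let $\lambda_i:=2^i\lambda_0$, and let $I\ge0$ be the first index with $\lambda_I\ge1$. For $i=0,\dots,I$, let $p_i$ be the zero of $A_{\lambda_i,a_i}$, let $y_i$ be any point, and set $r_i:=\|y_i-p_i\|$ and $a_{i+1}:=(a_i+y_i)/2$. Then $\|p_{i+1}-y_i\|\le r_i$ and $\|p_{i+1}-p_i\|\le r_i$ for $i<I$, and

$$
\|A(y_I)-A(p_0)\|+\lambda_0\|y_I-p_0\|\le3\sum_{i=0}^I\lambda_ir_i. \tag{4}
$$

If $a_0=x_0$ and (2) holds, then also

$$
\|p_0-x_0\|\le1,\qquad\|\mathcal R(y_I)\|\le2\lambda_0+6\sum_{i=0}^I\lambda_ir_i. \qquad\square \tag{5}
$$

Both lemmas are proved in Appendix A.

## III. Deterministic Framework: Contractive Fast Dynamics

Let $q=0$. Holding for $O(\tau)$ steps gives a reading whose error is a fixed fraction of the recent motion. Such errors can destabilize the loop, as Remark 1 shows. Making every reading accurate costs a logarithm. We avoid both problems by building long steps out of short ones.

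Call $G$ *admissible* if it is $1$-cocoercive and the scheme can read $G(x_t)$ with error at most $Le_t$. For example, $\frac12A_{\lambda,a}$ is admissible for $\lambda\le1$, being the mean of two $1$-cocoercive maps.

An *$m$-stride* is a deterministic routine with the following property for every admissible $G$. Started at any point $x$ with any tracking error $e$, it ends at a point $x_+=x-mv$ with a tracking error $e_+$ such that, for all $p\in\mathbb R^n$,

$$
\begin{aligned}
&\|x_+-p\|^2+m\|v\|^2+m^{200}e_+^2\\
&\qquad\le(1+m^{-200})\|x-p\|^2-2m\langle G(p),x-p\rangle+m^3\|G(p)\|^2+e^2 .
\end{aligned}\tag{6}
$$

This is a relaxed form of the inequality satisfied by a resolvent step of length $m$.

**Lemma 3 (Strides of linear duration).** Let Assumptions 1–3 hold with $q=0$. For every sufficiently large integer $m_0$, there is $C=C(L,m_0)$ such that, with $m_{j+1}:=m_j^{20}+m_j^{19}$, there exists for each $j$ an $m_j$-stride lasting at most $C\tau m_j$ steps. □

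The proof is in Appendix B. A long stride runs many short ones, selects a few representatives, and rebuilds its displacement from accurate readings near them. One accurate resolvent step at the start compensates for the selection error. The extra work is a summable fraction of the duration, so $C$ does not grow with $j$.

**Theorem 1 (Optimal timescale separation I).** Let Assumptions 1–4 and (2) hold with $q=0$. There is a deterministic scheme with accuracy $\varepsilon$ at a time

$$
T\le\frac{C}{(1-c_F)\,\varepsilon},
$$

where $C$ depends only on $L$. □

The proof is in Appendix C.

**Corollary 1 (Metrically subregular case).** Suppose in addition that $d(x,X_{\rm fix})\le\mu\|\mathcal R(x)\|$ for all $x$ and a known $\mu\ge1$. A deterministic scheme achieves $\max\{d(x_T,X_{\rm fix}),e_T\}\le2^{-k}$ at a time $T\le2C\tau\mu k$. □

*Proof.* With $\varepsilon=1/(2\mu)$, Theorem 1 halves both bounds in (2). For $q=0$ the assumptions are invariant under a common rescaling of $x$ and $z$, so the scheme can be restarted. ∎

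**Remark 2 (Comparison with the constant-gain bound).** If $\mathrm{Id}+\mathcal R$ is a $(1-c_S)$-contraction, then $\mu=1/c_S$, and each halving takes $O(\tau/c_S)$ steps. With Lipschitz constants of order one, the analysis in [1] allows $\delta$ of order $c_S/\tau$ and certifies a halving time of order $\tau/c_S^2$. In the averaged and subregular case it has $c_S$ of order $\mu^{-2}$. It then certifies $\tau\mu^4$, compared with $\tau\mu$ here. □

## IV. Deterministic Framework: Sublinear Fast Dynamics

For $q>0$, a reading of accuracy $\varepsilon$ takes about $\tau\varepsilon^{-q}$ steps, and about $1/\varepsilon$ readings are needed. These two costs do not multiply, because most readings only need accuracy about $\sqrt\varepsilon$.

**Theorem 2 (Optimal timescale separation II).** Let Assumptions 1–4 and (2) hold, and let $\eta>0$. There is a deterministic scheme with accuracy $\varepsilon$ at a time

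$$
T\le C\,\tau\,\varepsilon^{-\max\{1+q/2,\,q\}-\eta},
$$

where $C$ depends only on $L$, $q$, and $\eta$. □

The proof is in Appendix D.

**Remark 3 (Interpretation of the exponent).** Up to factors $\varepsilon^{-\eta}$, the scheme takes $(\Delta/\varepsilon)^2$ readings of accuracy $\Delta$, for $\varepsilon\le\Delta\le\sqrt\varepsilon$. They cost $\tau\varepsilon^{-2}\Delta^{2-q}$ steps. The coarsest readings dominate for $q<2$, and the finest ones for $q>2$. □

## V. Stochastic Scenario

Let $\mathcal F$ and $\mathcal S$ now depend measurably on an i.i.d. sequence $\zeta_t$, which may model packet losses or random activations.

**Assumption 5 (Mean-square fast convergence).** Assumptions 1 and 3 hold for every value of $\zeta$, with $Z_{\rm FIX}$ and $\mathcal R$ independent of $\zeta$. Moreover, with $e=e(x,z)$,

$$
\mathbb E\big[e(x,\mathcal F(x,z,\zeta))^2\big]\le\big(1-\min\{1,e\}^q/\tau\big)\,e^2. \qquad\square
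$$

Assumptions 1–3 imply Assumption 5, so the next result also covers deterministic operators. It differs from the stochastic setting of [1], which uses first moments and permits a random reduced operator.

**Theorem 3 (Stochastic timescale separation).** Let Assumptions 4 and 5 and (2) hold with $q<2$. There is a randomized scheme that stops at a random time $T$ with

$$
\mathbb E\|\mathcal R(x_T)\|\le\varepsilon,\qquad\mathbb E\,e_T\le\varepsilon,\qquad\mathbb E\,T\le C\,\tau\,\varepsilon^{-1-q/2},
$$

where $C$ depends only on $L$ and $q$. □

The proof is in Appendix E.

## VI. Lower Bound

**Theorem 4 (Necessity of timescale separation).** For each $q\ge0$ there is $c>0$ with the following property. Let $c_F\in(0,1)$, let $\varepsilon\le1/50$, and let $n$ be sufficiently large. For every possibly randomized scheme (3), there is an interconnection satisfying Assumptions 1–4 with $L=1$ and (2) on which, with probability at least $3/4$,

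$$
\|\mathcal R(x_t)\|>\varepsilon\quad\text{for all }t\le c\,\tau\,\varepsilon^{-\max\{1+q/2,\,q\}}. \qquad\square
$$

The proof is in Appendix F. It follows that Theorem 1 is optimal up to a constant and that Theorem 2 has the optimal exponent. By Markov's inequality, Theorem 3 is also optimal up to a constant.

## VII. Application to Feedback Equilibrium Seeking

Consider a plant $z_{t+1}=f(z_t,u_t)$ with inputs in a closed convex set $U$ and a Lipschitz steady-state map $z_{\rm ss}$. Several agents choose the components of $u$ and measure their stacked marginal costs $\Gamma(u,z)$, which are Lipschitz in $z$ uniformly in $u$. Let $\bar\Gamma(u):=\Gamma(u,z_{\rm ss}(u))$, and let $P_U$ be the projection onto $U$. The equilibria are the fixed points of $\mathcal T(u):=P_U(u-\gamma\bar\Gamma(u))$, where $\gamma>0$.

**Proposition 1.** Let $\bar\Gamma$ be $\gamma$-cocoercive on $U$. Suppose that, with $e=\|z-z_{\rm ss}(u)\|$,

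$$
\|f(z,u)-z_{\rm ss}(u)\|\le(1-\min\{1,e\}^q/\tau)\,e.
$$

Suppose also that $u_0\in U$ is within distance one of an equilibrium, and that $\|z_0-z_{\rm ss}(u_0)\|\le1$. Then a deterministic controller with inputs in $U$ achieves $\|u_T-\mathcal T(u_T)\|\le\varepsilon$ and $\|z_T-z_{\rm ss}(u_T)\|\le\varepsilon$ within the time of Theorem 1 if $q=0$, and of Theorem 2 otherwise. □

*Proof.* Apply the input $u=P_Ux$, and set

$$
\mathcal F(x,z):=f(z,P_Ux),\qquad\mathcal S(x,z):=P_U\big(P_Ux-\gamma\Gamma(P_Ux,z)\big)-x.
$$

Assumptions 1–3 hold with $Z_{\rm FIX}(x)=\{z_{\rm ss}(P_Ux)\}$. The map $\mathrm{Id}+\mathcal R=\mathcal T\circ P_U$ is nonexpansive, and its fixed points are the equilibria. Since $\mathcal T$ takes values in $U$, we have $\|\mathcal T(P_Ux)-P_Ux\|\le\|\mathcal R(x)\|$. ∎

This includes smooth convex feedback optimization without the quadratic growth condition of [1]. It also includes plants that are not exponentially stable, such as $f(z,u)=z-\min\{1,\|z-u\|\}^q(z-u)/\tau$. For cubic damping ($q=2$), this plant needs order $\varepsilon^{-2}$ steps to settle at a known input. The controller finds an unknown equilibrium in $O(\varepsilon^{-2-\eta})$ steps.

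## VIII. Conclusions

We determined the time needed to find a fixed point of a nonexpansive operator through a fast subsystem. A contracting subsystem costs a factor of order $1/(1-c_F)$, independently of the accuracy. A sublinear one leads to the exponent $\max\{1+q/2,q\}$.

The schemes require the constants of the assumptions, and they guarantee accuracy at their final time. Their numerical constants are large and have not been optimized. We do not know how much of the factor $\varepsilon^{-\eta}$ in Theorem 2 is necessary.

## Appendix

### A. Proof of Lemmas 1 and 2

The first inequality of Lemma 1 follows from Assumption 3. Assumption 1 gives $e_{t+1}\le e(x_t,z_{t+1})+L\|x_{t+1}-x_t\|$, and Assumption 2 gives $e(x_t,z_{t+1})\le e_t$. During a hold, the error never increases. It shrinks by a factor of at most $\exp(-\Delta^q/\tau)$ per step while it exceeds $\Delta$, and at every step if $q=0$.

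For Lemma 2, note that $A_{\lambda_{i+1},a_{i+1}}(x)=A_{\lambda_i,a_i}(x)+\lambda_i(x-y_i)$. Hence $p_{i+1}$ is the image of $y_i$ under the resolvent of $A_{\lambda_i,a_i}/\lambda_i$, which fixes $p_i$. Firm nonexpansiveness gives $\|p_{i+1}-p_i\|^2+\|p_{i+1}-y_i\|^2\le r_i^2$. Therefore

$$
A(p_{i+1})-A(p_i)=-\lambda_i(p_{i+1}-p_i)-\lambda_i(p_{i+1}-y_i)
$$

has norm at most $2\lambda_ir_i$. Together with $\|A(y_I)-A(p_I)\|\le\lambda_Ir_I$ and $\|y_I-p_0\|\le\sum_ir_i$, this proves (4). Likewise,

$$
\|p_0-x_\star\|^2+\|p_0-a_0\|^2\le\|a_0-x_\star\|^2\qquad(x_\star\in X_{\rm fix}). \tag{7}
$$

Since $A(p_0)=\lambda_0(a_0-p_0)$, we obtain (5). ∎

We also record an elementary iteration. Let $G$ be $1$-cocoercive, let $G(p)+\lambda(p-a)=0$, and let $\tilde G$ denote readings with error at most $\xi$. Since $\mathrm{Id}-G$ is nonexpansive,

$$
y_{k+1}=\frac{y_k-\tilde G(y_k)+\lambda a}{1+\lambda}\quad\Longrightarrow\quad\|y_k-p\|\le\frac{\|y_0-p\|}{(1+\lambda)^k}+\frac\xi\lambda. \tag{8}
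$$

### B. Proof of Lemma 3

Let $G$ be admissible and $J_s:=(\mathrm{Id}+sG)^{-1}$. Then $x-J_sx=sG(J_sx)$, and monotonicity gives $\|G(J_sx)\|\le\|G(x)\|$. A *round* consists of $\lceil\tau\rceil$ steps, so holding for one round halves the tracking error. Implicit constants depend only on $L$, and $m,M\ge m_0$ are large. In this appendix and the next, the subscript $k$ counts iterations or strides rather than time steps.

The proof borrows three classical devices: comparison with implicit Euler sequences [19], Maurey's sampling argument [20], and the Brøndsted–Rockafellar argument for monotone operators [21].

**Step 1: accurate resolvents.** Let $2\le s\le P$ and $a\in\mathbb R^n$. Starting at $x$ with tracking error $e$, we can, in $O(s\log^2P)$ rounds, reach a point $x'$ with tracking error $e'$ and obtain a reading $w$ such that

$$
\|x'-J_sa\|+e'+\|w-G(J_sa)\|\le\rho/P,\qquad\rho:=\|x-J_sa\|+e. \tag{9}
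$$

To do so, run (8) from $x$ with $\lambda=1/s$, holding for $\ell$ rounds before each reading. Suppose $5L^22^{-\ell}s\le1$. By induction, each iterate is within $2\rho$ of $J_sa$ and is reached with tracking error at most $5L\rho$. Indeed, the hold reduces this error to $5L2^{-\ell}\rho\le\rho$, so (8) applies with $\xi=5L^22^{-\ell}\rho\le\rho/s$. The next move then has length at most $4\rho$.

Taking $\ell=O(\log P)$ and $O(s\log P)$ iterations, followed by a last hold and reading, gives (9). The routine does not need to know $\rho$.

**Step 2: consecutive strides follow a resolvent sequence.** Let $x_{k+1}=x_k-mv_k$, $0\le k<K$, be consecutive $m$-strides with tracking errors $e_k$, where $K\le m^{200}$. Let $p_{k+1}:=J_mp_k$, and suppose that $\|G(p_0)\|\le\gamma$ and $\|x_0-p_0\|+e_0\le\gamma$. We claim that, for $1\le k\le K$,

$$
W_k:=\|x_k-p_k\|^2+m^{200}e_k^2+m\sum_{l<k}\|v_l\|^2\le15Km^3\gamma^2. \tag{10}
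$$

Apply (6) with $p=p_{k+1}$. Then $\|G(p)\|\le\gamma$ and $x_k-p=x_k-p_k+mG(p)$, so

$$
\begin{aligned}
\|x_k-p\|^2-2m\langle G(p),x_k-p\rangle&=\|x_k-p_k\|^2-m^2\|G(p)\|^2,\\
\|x_k-p\|^2&\le2\|x_k-p_k\|^2+2m^2\|G(p)\|^2.
\end{aligned}
$$

With $W_0:=\gamma^2$, we get $W_{k+1}\le(1+2m^{-200})W_k+m^3\gamma^2$. Hence $W_k\le\exp(2)(1+Km^3)\gamma^2$, which proves (10).

**Step 3: closing a stride.** Consider a routine started at $x$ with tracking error $e$. Set $r:=\|G(x)\|+e$ and $\omega:=M^{-400}$. Suppose that a vector $v$ satisfies, for all $p$,

$$
\|x-Mv-p\|^2+M\|v\|^2\le\|x-p\|^2-2M\langle G(p),x-p\rangle+\tfrac12M^3\|G(p)\|^2+\omega^2r^2. \tag{11}
$$

Suppose also that the routine finds $\tilde v$ with $\|\tilde v-v\|\le\omega r$, and ends at $x'$ with tracking error $e'$, where $\|x'-x\|+e'\le M^2r$. We claim that moving to $x-M\tilde v$ and holding for $O(\log M)$ rounds completes an $M$-stride.

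Taking $p=x$ in (11) gives $\|v\|\le\sqrt M\,r$. The last move thus has length $O(M^2)r$, and the hold achieves $e_+\le\omega r$.

Now fix $p$ and let $\rho:=\|x-p\|+\|G(p)\|+e\ge r$. By (11), both $\|x-Mv-p\|$ and $\|v\|$ are at most $M^2\rho$. Replacing $v$ by $\tilde v$ and adding $M^{200}e_+^2$ therefore increases the left side of (11) by $O(M^3\omega)\rho^2$. The sum of this increase and $\omega^2r^2$ is at most

$$
\tfrac13M^{-200}\rho^2\le M^{-200}\big(\|x-p\|^2+\|G(p)\|^2+e^2\big).
$$

This proves (6) with $M$ in place of $m$.

**Step 4: the first stride.** Let $M=m_0$ and $v:=G(J_Mx)$. Firm nonexpansiveness of $J_M$ at the points $x$ and $p+MG(p)$ gives

$$
\|x-Mv-p\|^2+M^2\|v-G(p)\|^2\le\|x-p-MG(p)\|^2.
$$

Since $\|v-G(p)\|^2\ge\frac12\|v\|^2-\|G(p)\|^2$, inequality (11) holds. Step 1 with $a=x$, $s=M$, and $P=M^2/\omega$, followed by Step 3, yields an $m_0$-stride.

**Step 5: from $m$-strides to an $M$-stride.** Suppose an $m$-stride is available. Set

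$$
K=\sigma=m^{19},\quad N=Km=m^{20},\quad M=N+\sigma,\quad Q=m^5,\quad s=m^{14}.
$$

Let $x,e,r,\omega$ be as in Step 3, and use $P=M^2/\omega$ in all calls to Step 1.

*(a) Take one accurate step.* Let $p_0:=J_\sigma x$, $g:=G(p_0)$, and $\gamma:=\|g\|+\omega r/M\le2r$. Step 1 reaches a point $x_0$ and gives a reading $\tilde g$ with

$$
\|x_0-p_0\|+e_0+\|\tilde g-g\|\le\omega r/M\le\gamma.
$$

*(b) Run $K$ strides.* By (10) and $\|p_k-p_0\|\le N\gamma$,

$$
\nu^2:=\frac1K\sum_{k<K}\|v_k\|^2\le15m^2\gamma^2,\qquad e_k\le\gamma,\qquad\|x_k-x_0\|\le2N\gamma. \tag{12}
$$

*(c) Select representatives.* For a list of $Q$ indices in $\{0,\dots,K-1\}$, with repetitions allowed, let $\mathbb A$ denote the average over the list. Define

$$
\Phi:=N^2\|\mathbb Av_k\|^2-2N\,\mathbb A\langle v_k,x_0-x_k\rangle+\frac{N^2}Q\,\mathbb A\|v_k\|^2.
$$

For independent uniform indices, the first term has mean at most $\|x_0-x_K\|^2+N^2\nu^2/Q$. The second has mean

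$$
-2\sum_{k<K}\langle x_k-x_{k+1},x_0-x_k\rangle=-\|x_0-x_K\|^2+N^2\nu^2/K,
$$

and the third has mean $N^2\nu^2/Q$. The scheme knows all $x_k$ and $v_k$, so it can deterministically choose a list minimizing $\Phi$. For this list,

$$
\Phi\le3N^2\nu^2/Q\le45m^{37}\gamma^2. \tag{13}
$$

*(d) Replace them by true values of $G$.* For each selected $k$, set

$$
y_k:=J_s(x_k+sv_k),\qquad w_k:=G(y_k),\qquad b_k:=(\|v_k\|^2+\gamma^2)^{1/2}.
$$

Then $x_k-y_k=s(w_k-v_k)$. Apply (6) to the $k$th stride with $p=y_k$, and use $\|x_{k+1}-p\|^2\ge\|x_k-p\|^2-2m\langle v_k,x_k-p\rangle$. This gives

$$
2ms\|w_k-v_k\|^2\le m^{-200}s^2\|w_k-v_k\|^2+m^3\|w_k\|^2+e_k^2.
$$

Since $\|w_k\|^2\le2\|v_k\|^2+2\|w_k-v_k\|^2$, we get $m^{15}\|w_k-v_k\|^2\le2m^3b_k^2$. Thus

$$
\|w_k-v_k\|\le2m^{-6}b_k,\qquad\|x_k-y_k\|\le2m^8b_k,\qquad\|w_k\|\le2b_k. \tag{14}
$$

Define

$$
v:=(\sigma g+N\,\mathbb Aw_k)/M.
$$

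By (12), $b_k=O(m^{11})\gamma$, so $x_K$ and all the $y_k$ are within $O(M)r$ of $x$. Hence $Q$ successive calls to Step 1 read each $w_k$ with error at most $\omega r$. Together with $\tilde g$, this provides the vector $\tilde v$ and the final position required by Step 3.

*(e) Verify (11).* Let $b^2:=\mathbb Ab_k^2$ and

$$
\Psi:=N^2\|\mathbb Aw_k\|^2-2N\,\mathbb A\langle w_k,p_0-y_k\rangle.
$$

By (12) and (14), we have $\|\mathbb Aw_k\|^2-\|\mathbb Av_k\|^2\le6m^{-6}b^2$ and

$$
\begin{aligned}
&|\langle w_k,p_0-y_k\rangle-\langle v_k,x_0-x_k\rangle|\\
&\qquad\le\|w_k-v_k\|\,\|x_0-x_k\|+\|w_k\|\big(\|p_0-x_0\|+\|x_k-y_k\|\big)\le5m^{14}b_k^2.
\end{aligned}
$$

Using (13) and $N^2/Q=m^{35}$, we obtain

$$
\Psi\le\Phi-m^{35}(b^2-\gamma^2)+16m^{34}b^2\le46m^{37}\gamma^2-\tfrac12m^{35}b^2.
$$

Since $\gamma^2\le2\|g\|^2+2\omega^2r^2/M^2$ and $\sigma^2=m^{38}$, it follows that

$$
\Psi-\sigma^2\|g\|^2\le\omega^2r^2-\tfrac12m^{35}b^2. \tag{15}
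$$

Let $\bar y:=(\sigma p_0+N\,\mathbb Ay_k)/M$. For every $p$,

$$
\begin{aligned}
\|x-Mv-p\|^2
&\overset{(i)}=\|p_0-p\|^2+\Psi-2N\,\mathbb A\langle w_k,y_k-p\rangle\\
&\overset{(ii)}=\|x-p\|^2+\Psi-\sigma^2\|g\|^2-2\sigma\langle g,p_0-p\rangle-2N\,\mathbb A\langle w_k,y_k-p\rangle\\
&\overset{(iii)}\le\|x-p\|^2+\omega^2r^2-\tfrac12m^{35}b^2-2M\langle G(p),\bar y-p\rangle.
\end{aligned}
$$

Here (i) expands $x-Mv=p_0-N\mathbb Aw_k$, and (ii) uses $x=p_0+\sigma g$. Step (iii) uses (15) and monotonicity, which applies because $g=G(p_0)$ and $w_k=G(y_k)$ hold exactly. Finally,

$$
2M\langle G(p),x-\bar y\rangle\le\tfrac12M^3\|G(p)\|^2+\tfrac2M\|x-\bar y\|^2.
$$

By (12) and (14), $\|x-\bar y\|=O(N)b$ and $\|v\|\le2b$. Hence

$$
\tfrac2M\|x-\bar y\|^2+M\|v\|^2=O(m^{20})b^2\le\tfrac12m^{35}b^2.
$$

This proves (11), and Step 3 completes the $M$-stride.

**Step 6: duration.** Suppose the $m_j$-stride takes $c_jm_j$ rounds. Apart from its $K$ strides, Step 5 takes $O((\sigma+Qs)\log^2m_j)=O(m_j^{19}\log^2m_j)$ rounds. Therefore

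$$
c_{j+1}\le c_j+O(\log^2m_j/m_j).
$$

The increments are summable, so $\sup_jc_j<\infty$. ∎

### C. Proof of Theorem 1

Fix a large $m_0$. Let $G$ be admissible and $(1/\kappa)$-strongly monotone, with $\kappa\ge2$ and zero $p_\star$. We first show that $\rho:=\|x-p_\star\|+e$ can be divided by four in $O(\kappa)$ rounds. We use the bounds

$$
\|J_sx-p_\star\|\le\frac{\|x-p_\star\|}{1+s/\kappa},\qquad\|x-J_sx\|\le\|x-p_\star\|.
$$

If $\kappa<m_0^8$, apply (9) with $a=x$ and $s=P=16\kappa$. This takes $O(1)$ rounds and leaves at most $\rho/17+\rho/32$.

Otherwise, choose $m=m_j$ with $m_j^8\le\kappa<m_{j+1}^8\le m^{168}$. Let $\sigma:=\kappa^{3/4}$, $p_0:=J_\sigma x$, and $\gamma:=\rho/\sigma$, so that $\|G(p_0)\|\le\gamma$. By (9) with $s=P=\sigma$, we reach $\|x_0-p_0\|+e_0\le\gamma$ in $O(\sigma\log^2\sigma)=O(\kappa)$ rounds.

Next, run $K:=\lceil16\kappa/m\rceil\le m^{200}$ strides. By Lemma 3, they take $O(\kappa)$ rounds. By (10) and $m^2\le\kappa^{1/4}$,

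$$
\|x_K-p_K\|^2+e_K^2\le255\,\kappa m^2\gamma^2\le255\,\kappa^{-1/4}\rho^2.
$$

Also, $\|p_K-p_\star\|\le(1+m/\kappa)^{-K}\rho\le\rho/17$. Since $m_0$ is large, $\|x_K-p_\star\|+e_K\le\rho/4$.

Now follow the path of Lemma 2, in its notation, from the initial slow state, with $\lambda_0=2^{-I}\in(\varepsilon/16,\varepsilon/8]$. At stage $i$, apply the above reduction once to $G=\frac12A_{\lambda_i,a_i}$, for which $\kappa=2/\lambda_i$. Let $y_i$ be the point reached.

Initially, $\|x-p_0\|+e\le2$. Passing to the next stage does not increase the distance to the target, by Lemma 2. Thus $r_i+e\le4^{-i}/2$ after stage $i$, and $\sum_i\lambda_ir_i\le\lambda_0$. By (5), $\|\mathcal R(y_I)\|\le8\lambda_0\le\varepsilon$, and the final tracking error is at most $4^{-I}\le\varepsilon$. The total time is $\sum_iO(\tau/\lambda_i)=O(\tau/\varepsilon)$. ∎

### D. Proof of Theorem 2

Fix an integer $h\ge2/\eta$. Implicit constants depend on $L,q,h$. Set $B:=(6/\varepsilon)^{1/h}$. By decreasing $\varepsilon$ to a constant if necessary, we may assume $B\ge2$. Define

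$$
\Lambda:=12(2+\log_2B^h),\qquad\Delta_h:=B^{-h},\qquad\xi_j:=\Delta_j/\Lambda,\qquad\Delta_{j-1}:=\sqrt B\,\xi_j.
$$

Then $\Delta_j\le B^{-j}$. For $j=0,\dots,h$ and $\lambda\ge B^{-j}$, we construct a routine $\mathsf P_j(\lambda,a)$ returning $y$ with

$$
\|A_{\lambda,a}(y)\|\le\Delta_j. \tag{16}
$$

The iteration counts below use two facts that are verified afterwards. All points stay within distance $O(1)$ of a fixed $x_\star\in X_{\rm fix}$, and all parameters $\lambda$ are $O(B^h)$.

**The routines.** The routine $\mathsf P_0$ runs (8) for $G=A$ from $a$, with $\xi=\Delta_0/4$. Since $\lambda\ge1$ and $A_{\lambda,a}$ is $(1+\lambda)$-Lipschitz, $O(\Lambda)$ iterations give (16).

For $j\ge1$, the routine $\mathsf P_j$ follows the path of Lemma 2 from $(\lambda_0,a_0)=(\lambda,a)$. This path has $I+1\le\Lambda/12$ stages. At stage $i$, let $G:=A_{\lambda_i,a_i}$ and $\beta:=B\lambda_i$. Starting from $u=a_i$, repeat the hybrid proximal extragradient step [22]

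$$
y:=\mathsf P_{j-1}\Big(\lambda_i+\beta,\ \frac{a_i+Bu}{1+B}\Big),\qquad u_+:=u-\tilde G(y)/\beta,
$$

where $\tilde G(y)$ is read with error at most $\xi_j$.

Let $\hat u:=u-G(y)/\beta$. By (16) for $j-1$, we have $\|\hat u-y\|\le\Delta_{j-1}/\beta$. Strong monotonicity and $B\ge2$ give

$$
\begin{aligned}
\|\hat u-p_i\|^2&=\|u-p_i\|^2-\|u-y\|^2+\|\hat u-y\|^2-\tfrac2\beta\langle G(y),y-p_i\rangle\\
&\le\|u-p_i\|^2-\tfrac2B\big(\|u-y\|^2+\|y-p_i\|^2\big)+\Delta_{j-1}^2/\beta^2\\
&\le\big(1-\tfrac1B\big)\|u-p_i\|^2+\xi_j^2/(B\lambda_i^2).
\end{aligned}
$$

Young's inequality then yields

$$
\begin{aligned}
\|u_+-p_i\|^2&\le\big(1+\tfrac1{2B}\big)\|\hat u-p_i\|^2+(1+2B)\xi_j^2/\beta^2\\
&\le\big(1-\tfrac1{2B}\big)\|u-p_i\|^2+5\xi_j^2/(B\lambda_i^2).
\end{aligned}\tag{17}
$$

After $O(B\Lambda)$ repetitions, the point $y_i:=u$ satisfies $\lambda_ir_i\le4\xi_j$. By (4), the output $y_I$ satisfies (16), because $12(I+1)\xi_j\le\Delta_j$.

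**Boundedness.** Suppose $\|a-x_\star\|\le\rho$ with $\rho\ge1$. By (7), $\|p_0-x_\star\|\le\rho$. The completed stages satisfy $\sum_ir_i\le8\xi_j/\lambda\le1$. Inductively, all $p_i$, $y_i$, and $a_i$ are therefore within $2\rho$ of $x_\star$. By (17), $\|u-p_i\|\le4\rho+1$, so the anchors passed to $\mathsf P_{j-1}$ are within $7\rho$ of $x_\star$. By (7) and (8), the iterates of $\mathsf P_0(\lambda,a)$ are within $3\rho$ of $x_\star$. The depth is $h$, so all points are within $O(1)$ of $x_\star$, and all parameters are at most $2(1+B)^h$.

**Accuracy.** The scheme computes $y=\mathsf P_h(\varepsilon/6,x_0)$. By (16) and strong monotonicity, $y$ is within distance one of the zero of $A_{\varepsilon/6,x_0}$. Thus $\|y-x_0\|\le2$ by (5), and

$$
\|\mathcal R(y)\|\le2(\varepsilon/6+2\varepsilon/6)=\varepsilon.
$$

Holding at $y$ for $O(\tau\Lambda\varepsilon^{-q})$ steps makes the tracking error at most $\varepsilon$.

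**Time.** The slow state moves only to points at which a reading is taken, and all moves have length $O(1)$. By Lemma 1, a reading of accuracy $\xi_j$ takes $O(\tau\Lambda\xi_j^{-q})$ steps. Level $j=h-k$ takes $O((B\Lambda^2)^{k+1})$ readings in total, and $\xi_{h-k}=\frac\varepsilon6B^{k/2}\Lambda^{-k-1}$. Therefore

$$
T\le\tau\,\Lambda^{O(1)}B\,\varepsilon^{-q}\sum_{k=0}^hB^{k(1-q/2)}=O\big(\tau\varepsilon^{-\max\{1+q/2,\,q\}-\eta}\big).\qquad∎
$$

### E. Proof of Theorem 3

Let $\Delta\in(0,1]$. By considering $e\le\Delta$ and $e>\Delta$ separately in Assumption 5, one holding step gives $\mathbb Ee_+^2\le(1-\Delta^q/\tau)e^2+\Delta^{q+2}/\tau$. Hence $k$ holding steps give

$$
\mathbb Ee_k^2\le(1-\Delta^q/\tau)^ke^2+\Delta^2. \tag{18}
$$

**Unbiased readings.** We apply the debiasing method of [23] to the holding time. Start at $x$ with tracking error $e$, and fix $\theta\in(0,1)$. Apply (18) successively with squared thresholds $\theta4^{-j}\Delta^2/2$, making the first factor at most $\theta$ for $j=0$ and at most $1/8$ for $j\ge1$. This gives deterministic holding times $0=t_{-1}<t_0<t_1<\cdots$ with

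$$
\mathbb Ee_{t_j}^2\le\theta4^{-j}(e^2+\Delta^2),\qquad t_j-t_{j-1}=O_{\theta,q}(\tau2^{qj}\Delta^{-q}).
$$

Let $w_j$ be the reading of $A(x)$ at time $t_j$. Set $\beta:=1+q/2\in(q,2)$, and draw an independent integer $H\ge0$ with $\mathbb P(H\ge j)=2^{-\beta j}$. Hold until $t_H$ and return

$$
v:=w_0+\sum_{j=1}^H2^{\beta j}(w_j-w_{j-1}).
$$

The $j$th summand, multiplied by the indicator of $H\ge j$, has root mean square $O(L2^{(\beta/2-1)j})\sqrt{\theta(e^2+\Delta^2)}$. These bounds are summable. The expectation therefore telescopes to $\mathbb Ev=\lim_j\mathbb Ew_j=A(x)$. For a small enough $\theta=\theta(L,q)$,

$$
\mathbb E\|v-A(x)\|^2+\mathbb Ee_{t_H}^2\le s:=\frac{e^2+\Delta^2}{8L^2}.
$$

Since $\beta>q$, the expected duration is $O(\tau\Delta^{-q})$.

**One iteration.** Let $G=A_{\lambda,a}$ with $\lambda\le1$ and zero $p$. It is $\frac12$-cocoercive and $\lambda$-strongly monotone. Move to $x_+:=x-\frac14(v+\lambda(x-a))$. Conditionally on the past,

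$$
\begin{aligned}
\mathbb E\|x_+-p\|^2&\le\big(1-\tfrac\lambda4\big)\|x-p\|^2-\tfrac18\|G(x)\|^2+\tfrac1{16}\big(\|G(x)\|^2+s\big),\\
\mathbb Ee_+^2&\le2s+\tfrac{L^2}8\big(\|G(x)\|^2+s\big).
\end{aligned}
$$

Thus $V:=\|x-p\|^2+e^2/(2L^2)$ satisfies

$$
\mathbb EV_+\le\big(1-\tfrac\lambda4\big)\|x-p\|^2+2s\le\big(1-\tfrac\lambda4\big)V+\tfrac14\Delta^2. \tag{19}
$$

**The scheme.** Choose $\gamma\in[\frac12,1)$ with $\gamma^q>2^{q/2-1}$, and let $\rho_i:=(\gamma/2)^i$. Follow the path of Lemma 2 with $a_0=x_0$ and $\lambda_0=2^{-I}$. At stage $i$, perform $16/\lambda_i$ iterations with $\Delta^2=\lambda_i\rho_i^2/2$.

Stage $0$ starts with $V\le3/2$. If stage $i$ starts with $\mathbb EV\le16\rho_i^2$, then by (19) it ends with

$$
\mathbb EV\le\big(16\exp(-4)+\tfrac12\big)\rho_i^2\le\rho_i^2.
$$

By Lemma 2, the next stage then starts with $\mathbb EV\le\rho_i^2\le16\rho_{i+1}^2$.

Consequently, (5) gives $\mathbb E\|\mathcal R(x_T)\|\le(2+6/(1-\gamma))\lambda_0$, and $\mathbb Ee_T\le\sqrt2L\lambda_0$. Both are at most $\varepsilon$ for a suitable $\lambda_0=\Theta(\varepsilon)$. Finally,

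$$
\mathbb ET=O(\tau)\sum_i\lambda_i^{-1-q/2}\rho_i^{-q}=O\big(\tau\lambda_0^{-1-q/2}\big)\sum_i\big(2^{q/2-1}\gamma^{-q}\big)^i=O\big(\tau\varepsilon^{-1-q/2}\big).\qquad∎
$$

### F. Proof of Theorem 4

We use a saturated version of the shift operator behind the lower bound in [6], and delay each link as in distributed lower bounds [24]. Only the front of the chain is delayed, by means of a progress indicator similar to that of [25]. This keeps the tracking error small, so that Assumption 2 permits a long delay.

Let $N:=\lfloor1/(25\varepsilon)\rfloor$ if $q<2$, and $N:=2$ otherwise. Set

$$
a:=25\varepsilon\sqrt N\le N^{-1/2},\quad\rho:=\frac a{2N},\quad H:=\Big\lfloor\frac\tau{4a^q}\Big\rfloor,\quad T_0:=(N-1)(H+1).
$$

Then $T_0\ge\frac\tau8(25\varepsilon)^{-q}N^{1-q/2}$, which has the claimed order.

**The reduced operator.** Let $b_1,\dots,b_N$ be distinct standard basis vectors of $\mathbb R^n$, and let $\Pi$ be the projection onto the unit ball. Define $\phi_0:=a$ and

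$$
\phi_i(x):=\min\{a,(\langle b_i,\Pi x\rangle-\rho)_+\},\qquad\mathcal T(x):=\sum_{i=1}^N\phi_{i-1}(x)b_i,\qquad\mathcal R:=\frac{\mathcal T-\mathrm{Id}}{12}.
$$

The map $\mathcal T$ is nonexpansive, takes values in the unit ball, and fixes $\sum_i(a-(i-1)\rho)b_i$. Thus Assumption 4 holds, and $d(0,X_{\rm fix})\le1$.

Let $g_i:=\langle b_i,\mathcal T(x)-\Pi x\rangle$. Then $\phi_i\ge\phi_{i-1}-\rho-|g_i|$. If $\phi_N(x)=0$, summing gives $\sum_i|g_i|\ge a/2$. Since $\|\mathcal T(x)-x\|\ge\|\mathcal T(x)-\Pi x\|$, we obtain

$$
\phi_N(x)=0\quad\Longrightarrow\quad\|\mathcal R(x)\|\ge\frac a{24\sqrt N}>\varepsilon. \tag{20}
$$

**The front of the chain.** Define

$$
\chi_i(x):=\big(1-\|(\phi_i(x),\dots,\phi_N(x))\|/a\big)_+,\qquad u(x):=\sum_{i=2}^N\chi_i(x)\phi_{i-1}(x)b_i.
$$

The indices with $\chi_i>0$ form a final segment of $\{2,\dots,N\}$, and the sum of $\phi_{i-1}^2$ over this segment is at most $2a^2$. Hence $\|u(x)\|\le\sqrt2a$.

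Moreover, $u$ is $3$-Lipschitz. To see this, let primes denote values at a second point $x'$. If $\chi_i\ge\chi_i'$, write

$$
\chi_i\phi_{i-1}-\chi_i'\phi_{i-1}'=\chi_i'(\phi_{i-1}-\phi_{i-1}')+(\chi_i-\chi_i')\phi_{i-1},
$$

and otherwise use the symmetric decomposition. The first terms form a vector of norm at most $\|x-x'\|$. In the second terms, $|\chi_i-\chi_i'|\le\|x-x'\|/a$. A nonzero second term involves $\phi_{i-1}$ only if $\chi_i>0$, and $\phi'_{i-1}$ only if $\chi_i'>0$. So the second terms form a vector of norm at most $2\|x-x'\|$.

**The fast subsystem.** If $H=0$, take $Z=\{0\}$ and $\mathcal S=\mathcal R$. Otherwise, let $Z$ consist of all $z=(z^1,\dots,z^{2H})$ with $z^j\in\mathbb R^n$ and $\|z^j\|\le\sqrt2a$. Set

$$
\mathcal F(x,z):=(u(x),z^1,\dots,z^{2H-1}),\qquad\mathcal S(x,z):=\mathcal R(x)+\frac1{12}\Big(\frac1H\sum_{j>H}z^j-u(x)\Big),
$$

$$
\|z\|_F^2:=\frac1{18H}\sum_{j=1}^{2H}\exp(-j/H)\|z^j\|^2,\qquad Z_{\rm FIX}(x):=\{(u(x),\dots,u(x))\}.
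$$

We have $\|z\|_F\le\frac13\max_j\|z^j\|$. This gives Assumption 1 with $L=1$, and it shows that $e(x,z)\le a$ everywhere. By the Cauchy–Schwarz inequality, $\mathcal S$ is Lipschitz in $z$ with constant $\sqrt{18}\exp(1)/12<1$, so Assumption 3 holds. One step of $\mathcal F$ multiplies the tracking error by at most

$$
\exp\big(-\tfrac1{2H}\big)\le1-\tfrac1{4H}\le1-a^q/\tau,
$$

so Assumption 2 holds. The initial state $x_0=0$, $z_0=0$ satisfies (2).

**Progress of the scheme.** Choose $b_1,\dots,b_N$ uniformly at random without replacement, and let $k(t):=\lceil t/(H+1)\rceil$. Consider an auxiliary run in which $\phi_i(x_t)$ is replaced by zero for all $i>k(t)$ when $\mathcal T(x_t)$ and $u(x_t)$ are computed.

In this run, $x_t$ depends only on the random seed of the scheme and on $b_1,\dots,b_{k(t)}$. We check this by induction. If $H=0$, the reading at time $t$ involves only $b_1,\dots,b_{t+1}$. If $H\ge1$, then $\chi_i=1$ for $i>k(t)$, so $\mathcal T(x_t)-u(x_t)$ involves only indices up to $\max\{1,k(t)\}$. The delayed terms are $u(x_{t-j})$ with $j\ge H+1$, or zero, and they involve only indices up to $k(t-j)+1\le k(t)$. In both cases, the reading involves only indices up to $k(t+1)$.

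For $i>k(t)$, the vector $b_i$ is therefore conditionally uniform over at least $n-N$ basis vectors. At most $\rho^{-2}$ of these have inner product larger than $\rho$ with $\Pi x_t$. By a union bound, the probability that some replacement up to time $T_0$ changes a value is at most

$$
\frac{(T_0+1)N}{\rho^2(n-N)}\le\frac14
$$

for large $n$. Outside this event, the true and auxiliary runs coincide. Since $k(T_0)=N-1$, we then have $\phi_N(x_t)=0$ for all $t\le T_0$, and (20) applies. By averaging, some fixed choice of $b_1,\dots,b_N$ has this property with probability at least $3/4$ over the seed. ∎
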